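# When the resolution level that minimizes integrated squared error of a wavelet density estimator can be found exactly

Claude

*Autonomous unpublished manuscript*

The smoothing parameter that minimizes integrated squared error (ISE) for the sample in hand is random, and for kernel estimators it is known that no rule can approximate it well. We show that wavelet estimators behave differently. Consider a thresholded estimator built from a compactly supported wavelet of order $r$ and bounded variation. Let the density be supported on $[0,1]$ and have finitely many breaks, between which it has Hölder smoothness $s>r$ and an $r$th derivative that is not identically zero. If $s\ge r+\frac12$, a simple rule finds the ISE-minimizing integer resolution level exactly, with probability tending to 1. When the level varies in the continuum, the absolute error of the rule tends to zero. The resulting estimator improves on any non-random level by a second-order amount, which we identify. The exponent $r+\frac12$ is sharp: over sufficiently large balls of lower smoothness, the worst-case probability of success of every rule tends to zero. The same dichotomy holds, at $s=\frac32$, for the number of bins of a regular histogram when the density has no interior breaks.

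*Keywords:* density estimation; double kernel method; histogram; integrated squared error; primary resolution level; thresholding

## 1. Introduction

### 1.1. Two targets for the resolution level

The main smoothing parameter of a thresholded wavelet estimator is its primary resolution level, $p$. For a wavelet of order $r$ and a piecewise smooth density, ISE is to first order $n^{-1}p+A_2p^{-2r}$, where $n$ is the sample size and $A_2$ depends on the density (Hall and Patil 1995). This expression is least at a non-random level $\nu$ of size $n^{1/(2r+1)}$.

Tribouley (1995) chose $p$ by cross-validation for linear estimators, and Hall and Nason (1997) argued against restricting it to powers of 2. Hall and Penev (2001) asked how to choose $p$ in the continuum so as to minimize the ISE of the nonlinear estimator when the density has jumps. Their multiple cross-validation gives a level of the correct order. They also drew attention to an obstacle: the cross-product term in ISE cannot be estimated with error smaller than $n^{-1/2}$, which is much larger than ISE itself.

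The most that one could ask of a rule is that it return $p^*$, the level that minimizes ISE for the data observed. This level depends on both the sample and the unknown density. We determine how much smoothness is needed to recover it.

### 1.2. The barrier for kernel estimators

For kernel estimators the corresponding question has a negative answer. Cross-validation minimizes ISE to first order (Stone 1984). However, for second-order kernels no rule approximates the ISE-minimizing bandwidth with relative error of smaller order than $n^{-1/10}$, in a minimax sense, however much smoothness is assumed (Hall and Marron 1987; 1991; see also Hall and Johnstone 1992). On the scale of inverse bandwidth, which is the scale of $p$, the unavoidable error is of size $\nu^{1/2}$ and so diverges. These results are a principal reason for aiming instead at the minimizer of mean ISE (Jones 1991). The usual analogy between $p$ and inverse bandwidth suggests that the same should be true of wavelets.

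### 1.3. Exact selection for wavelet estimators

It is not. Under the conditions of Section 4, for compactly supported densities with piecewise smoothness $s\ge r+\frac12$ and $A_2>0$, we construct a rule $\hat p$ such that
$$P(\hat p=p^*)\to1$$
when levels are integers. In the continuum, $\hat p-p^*\to0$ in probability (Theorem 4.1).

This is not because $p^*$ is nearly deterministic. It lies at distance $\nu^{3/4+o_p(1)}$ from $\nu$. Using it, or $\hat p$, in place of $\nu$ reduces ISE by a proportion of exact order $(\nu^{-1}\log\nu)^{1/2}$ (Theorem 4.2). For $r=2$ that order is $n^{-1/10}(\log n)^{1/2}$.

When $r<s<r+\frac12$, no rule locates $p^*$ uniformly over a large smoothness ball, even to within $\nu^\beta$ for $\beta<\frac34$ (Theorem 4.3). Thus the best attainable worst-case probability of exact selection tends to 1 if $s\ge r+\frac12$, and to 0 otherwise.

### 1.4. Relationship to other methods

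Our rule minimizes the distance between the estimator and a pilot of higher order. That idea is Devroye's (1989) double kernel method, whose squared-error version was studied by Jones (1998). What is new is its exactness for wavelets, and the smoothness at which exactness becomes possible.

Plug-in rules, such as Wand's (1997) for histograms, aim at $\nu$. Maillard (2021) describes the local behaviour of cross-validation for trigonometric series. There the models are nested, whereas our results rest on the fact that wavelet spaces at neighbouring levels are not. Aya-Moreno *et al.* (2022) select the resolution level using criteria of Hellinger type.

Sections 2 and 3 describe the method. Section 4 states the results and Section 5 proves them. The results are asymptotic, and we make no claim about performance in small samples.

## 2. Summary of methodology

The rule has three steps.

1. Compute a soft-thresholded pilot estimator with primary resolution level 1, using a smoother wavelet than that of the final estimator and a slightly inflated threshold.
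2. For each candidate $p$, compute the $L^2$ distance between the pilot and the nonlinear estimator with primary resolution level $p$.
3. Use the level for which this distance is least.

The breaks need not be located, and the region of estimation need not be subdivided. Three properties explain why the rule works.

(A) ISE is a rough function of $p$. Increasing $p$ by 1 displaces the wavelet grid by a whole cell at $x=1$, and so partly renews the stochastic error. The minimum of ISE lies in one narrow well, which is distinctly deeper than its competitors (Lemmas 5.1 and 5.3).

(B) The bias of a projection oscillates at frequency $p$, and is nearly orthogonal to functions that vary more slowly. The error of the pilot therefore shifts the criterion by an amount that hardly depends on $p$ (Lemma 5.6). Only the variation of the cross-product term with $p$ has to be estimated.

(C) Thresholding confines the effect of each break to a logarithmic number of coefficients, too few to alter the ranking of the wells (Lemma 5.5).

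A fourth property sets the limit.

(D) A component of the density at frequency close to $p$ resonates with the bias. If $s<r+\frac12$, such components can create wells of their own, and the data cannot reveal which of these is deepest.

## 3. Details of methodology

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. We take $\psi$ to have order $r\ge1$, meaning that $\int x^j\psi=0$ for $0\le j<r$ and $\int x^r\psi=r!\,\kappa\ne0$. For $p\ge1$ put
$$p_i=2^ip,\qquad \phi_k(x)=p^{1/2}\phi(px-k),\qquad \psi_{ik}(x)=p_i^{1/2}\psi(p_ix-k).$$
Write $b_{ik}=\int f\psi_{ik}$, and let $\hat b_k$ and $\hat b_{ik}$ be the sample means of $\phi_k(X_j)$ and $\psi_{ik}(X_j)$. The estimator to be tuned is
$$\hat f_p=\sum_k\hat b_k\phi_k+\sum_{i\ge0:\,p_i\le Q}\ \sum_k\eta(\hat b_{ik})\psi_{ik}.\tag{3.1}$$
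Here $\eta(x)=0$ for $|x|\le\delta$, and $|\eta(x)-x|\le\delta$ for all $x$, where $\delta=C_0(n^{-1}\log n)^{1/2}$. Both hard and soft thresholding are covered.

For the pilot, let $\{\Psi_\lambda\}$ be a second orthonormal wavelet basis, with primary resolution level 1. Write $2^j$, $j\ge0$, for the resolution of $\Psi_\lambda$, the scaling functions being assigned to $j=0$. Let $a_\lambda=\int f\Psi_\lambda$, with empirical version $\hat a_\lambda$, and put
$$\tilde f=\sum_{\lambda:\,2^j\le n}\operatorname{soft}(\hat a_\lambda)\Psi_\lambda,\qquad \operatorname{soft}(x)=\operatorname{sgn}(x)(|x|-\Delta)_+,\qquad \Delta=n^{-1/2+\gamma/(2r+1)}.\tag{3.2}$$

With $\|\cdot\|$ denoting the norm of $L^2(\mathbb R)$, define
$$I(p)=\|\hat f_p-f\|^2,\qquad J(p)=\|\hat f_p-\tilde f\|^2 .$$
Let $\mathscr P\subseteq[1,\infty)$ be the set of candidate levels. Since the infima need not be attained, we let $p^*$ and $\hat p$ be any random points of $\mathscr P$ such that
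$$I(p^*)\le\inf_{\mathscr P}I+n^{-1},\qquad J(\hat p)\le\inf_{\mathscr P}J+n^{-1}.$$
The results hold for every such choice, including exact minimizers. The criterion $J$ is computed from the data alone.

## 4. Theoretical properties

### 4.1. Exact selection

We use three conditions on the method.

(C$_1$) The functions $\phi$ and $\psi$ are compactly supported, right-continuous and of bounded variation. The truncation point satisfies $Q=n^{1-o(1)}$ and $Qn^{-1}\log n\to0$.

(C$_2$) The pilot scaling function and wavelet are compactly supported and have $r+1$ continuous derivatives. The pilot wavelet has at least $r+1$ vanishing moments, and $0<\gamma<1/(4r+2)$.

(C$_3$) The set $\mathscr P$ is non-random and meets $[x,x+1]$ for each $x\ge1$.

Condition (C$_1$) admits the Haar wavelet and all continuously differentiable, compactly supported wavelets. For bases satisfying (C$_2$), see Daubechies (1992). The main cases of (C$_3$) are $\mathscr P=\mathbb N$ and $\mathscr P=[1,\infty)$.

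For $r<s\le r+1$ and fixed $L$, let $\mathscr F_s$ be the class of densities $f$ with the following properties.

- The density vanishes outside $[0,1]$, and $2\sup f\le C_0^2$.
- There are at most $L$ break points, among them 0 and 1. Between consecutive break points, $f$ is $r$ times differentiable, $|f^{(j)}|\le L$ for $0\le j\le r$, and $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}$.
- The piecewise derivative $u=f^{(r)}$ satisfies $\int u^2\ge1/L$.

The density and its derivatives may jump at the break points, which are unknown. Put
$$\kappa_1=\frac{\kappa^2}{1-2^{-2r}},\qquad A_2=\kappa_1\int u^2,\qquad \nu=(2rA_2n)^{1/(2r+1)}.$$

**Theorem 4.1.** *Assume* (C$_1$)–(C$_3$) *and $s\ge r+\frac12$. There is a constant $c>0$, depending only on $r$ and $\gamma$, such that*
$$\inf_{f\in\mathscr F_s}P_f\big\{|\hat p-p^*|\le n^{-c}\ \text{ and }\ I(\hat p)-I(p^*)\le n^{-1-c}\nu^{1/2}\big\}\to1 .$$
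*In particular, if $\mathscr P=\mathbb N$ then $\inf_{f\in\mathscr F_s}P_f(\hat p=p^*)\to1$.*

As in root-$n$ bandwidth selection, the density has more smoothness than $\hat f_p$ exploits, and the pilot converges faster than $\hat f_p$. For kernel estimators, however, no amount of extra smoothness removes the barrier of Section 1.2. Here half a derivative does.

### 4.2. Comparison with non-random and plug-in levels

Define
$$\Lambda_0=\int\Big\{\int\phi(x)\phi(x+z)\,dx\Big\}^2dz,\qquad \tau^2=2(1-\Lambda_0)\int f^2,\qquad d_n=\frac{\tau}{n}\Big(\frac32\,\nu\log\nu\Big)^{1/2}.$$
We shall see that $\Lambda_0<1$. For the Haar wavelet, $\Lambda_0=\frac23$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, the following hold uniformly in $f\in\mathscr F_s$.*

(i) *Both $I(\nu)-I(p^*)$ and $I(\nu)-I(\hat p)$ equal $\{1+o_p(1)\}d_n$.*

(ii) *Let $0\le\beta<\frac34$. If a non-random set $\mathscr A\subseteq[1,\infty)$, which may depend on $n$ and $f$, is covered by $O(\nu^\beta)$ unit intervals, then*
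$$\inf_{\mathscr A}I-I(\hat p)\ge\{1-(4\beta/3)^{1/2}-o_p(1)\}\,d_n .$$

(iii) *We have $|p^*-\nu|=\nu^{3/4+o_p(1)}$.*

By (ii), with probability tending to 1 the level $\hat p$ gives smaller ISE than any given non-random sequence of levels, even one chosen with knowledge of $f$. It also improves on any plug-in rule whose error in estimating $\nu$ is $O_p(\nu^\beta)$ with $\beta<\frac34$.

### 4.3. Failure of every rule below the critical smoothness

**Theorem 4.3.** *Assume* (C$_1$), (C$_3$) *and $r<s<r+\frac12$. Let $L$ and $C_0$ exceed a constant depending only on $r$. Then for every $\beta<\frac34$ and $A>0$,*
$$\sup_{\check p}\ \inf_{f\in\mathscr F_s}P_f\big\{|\check p-p^*|\le\nu^\beta\ \text{ or }\ I(\check p)-I(p^*)\le An^{-1}\nu^{1/2}\big\}\to0,$$
*where the supremum is over all rules $\check p$ that are based on the sample and take values in $\mathscr P$.*

This is a minimax statement, and the unfavourable densities depend on $n$. They have no jumps. By Theorem 4.1, both of the events in braces can be achieved at $s=r+\frac12$.

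### 4.4. Regular histograms

**Corollary 4.4.** *Take $r=1$ and $\mathscr P=\mathbb N$, with the Haar wavelet, and replace $\hat f_p$ by the histogram with $p$ equal bins on $[0,1]$. Restrict $\mathscr F_s$ to densities whose only break points are 0 and 1. Then Theorems 4.1 and 4.3 remain true. Hence, for large $L$ and $C_0$, the ISE-minimizing number of bins can be found with probability tending to 1, uniformly over the class, if and only if $s\ge\frac32$.*

## 5. Proofs

### 5.1. Notation and Gaussian approximation

Constants $C,c>0$ may change from line to line. All bounds and limits are uniform in $f\in\mathscr F_s$. Unless stated otherwise, $s$ is any number in $(r,r+1]$. Note that $f$ has bounded variation, $\nu^{-r-1/2}\asymp n^{-1/2}$ and $\nu^3=O(n)$. Put
$$\mathscr J=[\nu/8,8\nu],\qquad \mathscr W=[\nu-\nu^{4/5},\nu+\nu^{4/5}],\qquad R(p)=p+nA_2p^{-2r}.$$
Then
$$R(\nu)\le\tfrac32\nu,\qquad R(p)-R(\nu)\asymp(p-\nu)^2/\nu\quad(p\in\mathscr J).\tag{5.1}$$

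We write $X\prec a$, or $X=O_\prec(a)$, if $P(|X|>n^\varepsilon a)=O(n^{-D})$ for all $\varepsilon,D>0$. When $X$ depends on $p$ or on an index, the event is that the inequality holds for some value in the range considered.

Let $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$, and let $P_p$ be the projection with kernel $pK(px,py)$. It acts locally and reproduces polynomials of degree less than $r$. Put
$$\xi(g)=n^{-1}\sum_jg(X_j)-\int gf,\qquad P_p\xi=\sum_k\xi(\phi_k)\phi_k .$$

As in Bickel and Rosenblatt (1973), we pass to a Gaussian process. Komlós *et al.* (1975) show that the uniform empirical process can be coupled with a Brownian bridge so that their uniform distance exceeds $n^{-1/2}(C\log n+x)$ with probability at most $Ce^{-cx}$. Integration by parts then gives a standard white noise $W$ with the following property. Write $W_f(g)=W(f^{1/2}g)$. For each $D$, with probability $1-O(n^{-D})$,
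$$\Big|\xi(g)-n^{-1/2}\Big\{W_f(g)-W_f(1)\int gf\Big\}\Big|\le C_D\,\mathrm{TV}(g)\,n^{-1}\log n\tag{5.2}$$
for all $g$ of finite total variation $\mathrm{TV}(g)$.

The path $x\mapsto W_f(\mathbf 1_{(-\infty,x]})$ is Hölder continuous with exponent $\frac13$ and constant $O_\prec(1)$. Integrating by parts again, we see that $W_f(\phi_k)$, $W_f(\psi_{ik})$ for $p_i=O(n)$, and $W_f(P_pg)$ for bounded $g$, are Hölder continuous in $p\in\mathscr J$. Their constants are $O_\prec(n^C)$. It is therefore enough to bound these variables on a grid of polynomially many values of $p$.

We also use hypercontractivity: a polynomial of degree two in Gaussian variables has $L^q$ norm at most $C_q$ times its $L^2$ norm (Janson 1997, Chapter 5).

### 5.2. The stochastic part of ISE

Define
$$V(p)=\sum_k\{W_f(\phi_k)^2-EW_f(\phi_k)^2\},\qquad M(p)=R(p)+V(p).$$
Thus $V(p)$ is the centred quadratic form in $W$ associated with the operator $S_p=f^{1/2}P_pf^{1/2}$. For $p\in\mathscr J$ this operator has bounded norm and rank $O(\nu)$.

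**Lemma 5.1.** (a) *On each unit subinterval of $\mathscr J$, the Hölder-$\frac13$ constant of $\nu^{-1/2}V$ has bounded moments of every order. Moreover $V\prec\nu^{1/2}$ on $\mathscr J$.*

(b) *For $p,p'\in\mathscr W$,*
$$\nu^{-1}\operatorname{cov}\{V(p),V(p')\}=\sigma(p'-p)+O(\nu^{-1/5}).$$
*Here $\sigma=2\Lambda_0\int f^2+\sigma_1$, where $\sigma_1$ is a stationary covariance function such that*
$$\sigma_1(0)=\tau^2\asymp1,\qquad \sigma_1(h)=O(|h|^{-1}),\qquad \sigma_1(0)-\sigma_1(h)\ge c\min(1,h^2).\tag{5.3}$$

*Proof.* (a) Changing $p$ by $h$, where $|h|\le1$, changes each relevant $\phi_k$ by $O(|h|^{1/2})$ in $L^2$, because $\phi$ has bounded variation. There are $O(\nu)$ such functions, and their supports have bounded overlap. Hence $\operatorname{var}\{V(p+h)-V(p)\}\le C\nu|h|$. Also $\operatorname{var}V(p)\le C\nu$. Both claims follow from hypercontractivity and Kolmogorov's continuity criterion.

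(b) The covariance equals
$$2pp'\iint f(x)f(y)K(px,py)K(p'x,p'y)\,dx\,dy .$$
Substitute $y=x+z/\nu$, so that $z$ ranges over a bounded set, and write $G(x,z)=K(x,x+z)$. The function $G$ is bounded and has period 1 in $x$. It has uniformly bounded variation in $z$, and in $x$ over a period. Since $p/\nu$ and $p'/\nu$ equal $1+O(\nu^{-1/5})$, the covariance divided by $\nu$ is
$$2\iint f(x)^2G(px,z)G(p'x,z)\,dx\,dz+O(\nu^{-1/5}).$$

Put $h=p'-p$, so that $p'x=px+hx$. On each cell of length $1/p$, hold $f(x)^2$ and $hx$ fixed and average over $px$. By bounded variation the total error is $O\{(1+|h|)/p\}$. The result is
$$\sigma(h)=2\int f(x)^2\Lambda(hx)\,dx,\qquad \Lambda(t)=\int_0^1\!\!\int G(y,z)G(y+t,z)\,dz\,dy=\sum_m\Lambda_me^{2\pi imt},$$
where
$$\Lambda_m=\int\Big|\int\phi(x)\phi(x+z)e^{-2\pi imx}dx\Big|^2dz .$$
We have $\sum_m\Lambda_m=\int_0^1K(y,y)\,dy=1$. Each $\Lambda_m$ is positive, because the Fourier transform of the inner integral is a product of two non-zero entire functions. Thus
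$$\sigma_1(h)=2\sum_{m\ne0}\Lambda_m\int f(x)^2\cos(2\pi mhx)\,dx .$$
This is a covariance function with $\sigma_1(0)=\tau^2$, and it is $O(|h|^{-1})$ because $f^2$ has bounded variation.

Finally,
$$\sigma_1(0)-\sigma_1(h)\ge8\Lambda_1\Big\{\int f(x)|\sin\pi hx|\,dx\Big\}^2 .$$
For small $c$, the set of $x\in[0,1]$ where $|\sin\pi hx|\le c\min(1,|h|)$ has measure at most $1/(2L)$. It therefore has probability at most $\frac12$ under $f$, which proves (5.3). ∎

**Lemma 5.2.** (a) *If a non-random set $\mathscr A\subseteq\mathscr W$ is covered by $O(\nu^\beta)$ unit intervals, then*
$$\inf_{\mathscr A}V\ge-\{\tau(2\beta)^{1/2}+o_p(1)\}(\nu\log\nu)^{1/2}.$$

(b) *We have $\inf_{\mathscr P\cap\mathscr W}M=R(\nu)-\{1+o_p(1)\}nd_n$.*

(c) *Let $q_1,\dots,q_N\in\mathscr W$ have diverging mutual distances, with $N$ fixed, and suppose $\int f^2$ converges. Then $\{\nu^{-1/2}V(q_l)\}_l$ is asymptotically distributed as a common normal variable plus independent $N(0,\tau^2)$ variables.*

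*Proof.* We use Gaussian interpolation, as in Nourdin *et al.* (2014) and Koike (2019). Put $\Gamma(p,p')=2\langle S_pW,S_{p'}W\rangle$. Its mean is $\operatorname{cov}\{V(p),V(p')\}$ and its variance is $O(\nu)$. If $\mathscr G\subseteq\mathscr W$ has polynomial cardinality, hypercontractivity gives
$$E\max_{p,p'\in\mathscr G}|\nu^{-1}\Gamma(p,p')-\sigma(p-p')|=O(\nu^{-1/5}).\tag{5.4}$$

Let $Z$ be an independent centred Gaussian vector on $\mathscr G$ with covariance $\sigma$. For smooth $F$, Gaussian integration by parts gives
$$E\{V(p)F(V)\}=\sum_{p'}E\{\Gamma(p,p')\,\partial_{p'}F(V)\}.$$
Differentiate $EF\{(t/\nu)^{1/2}V+(1-t)^{1/2}Z\}$ in $t$ and use (5.4), to obtain
$$|EF(\nu^{-1/2}V)-EF(Z)|\le C\nu^{-1/5}\sup\sum_{p,p'}|\partial_p\partial_{p'}F| .\tag{5.5}$$
This proves (c).

Next take $F$ to be a smooth step function of $-B^{-1}\log\sum_pe^{-Bx_p}$, where $B=(\log n)^2$. This argument is within $o(1)$ of $\min_px_p$, and the sum in (5.5) is $O(B)$. Hence, uniformly in $y$,
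$$P(\min Z\le y-1)-o(1)\le P(\min\nu^{-1/2}V\le y)\le P(\min Z\le y+1)+o(1).$$
Moreover, $Z$ is the sum of a common $O_p(1)$ variable and a Gaussian vector with covariance $\sigma_1$.

For (a), let $\mathscr G$ be a $\nu^{-\varepsilon}$-net of $\mathscr A$ with $O(\nu^{\beta+\varepsilon})$ points. Apply the union bound to $Z$, pass from $\mathscr G$ to $\mathscr A$ by Lemma 5.1(a), and let $\varepsilon\downarrow0$.

For (b), (5.1) and Lemma 5.1(a) show that $M(p)>R(\nu)$ whenever $|p-\nu|>\nu^{3/4+\varepsilon}$, with probability tending to 1. Part (a) then gives the lower bound. For the upper bound choose $\asymp\nu^{3/4-\varepsilon}$ points of $\mathscr P$, at least $\nu^\varepsilon$ apart and within $\nu^{3/4}$ of $\nu$. At these points $R(p)-R(\nu)=O(\nu^{1/2})$, and the correlations under $\sigma_1$ tend to zero. Slepian's comparison with an equicorrelated vector yields
$$\min Z\le-\{\tau-o_p(1)\}\{2(\tfrac34-\varepsilon)\log\nu\}^{1/2}.$$
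Let $\varepsilon\downarrow0$. ∎

The next lemma shows that the deepest well has no close competitor.

**Lemma 5.3.** *Let $\theta=\nu^{-c_2}$, where $0<c_2\le1/300$. With probability tending to 1, the set*
$$\Big\{p\in\mathscr P\cap\mathscr W:\ M(p)\le\inf_{\mathscr P\cap\mathscr W}M+\theta^7\nu^{1/2}\Big\}$$
*has diameter at most $3\theta$.*

*Proof.* We first isolate a conditionally Gaussian part of $M$. Put $\epsilon=\theta^4$ and write $W=(1-\epsilon^2)^{1/2}W'+\epsilon W''$, where $W'$ and $W''$ are independent white noises. In the corresponding notation,
$$V(p)=(1-\epsilon^2)V'(p)+2\epsilon(1-\epsilon^2)^{1/2}\,W''(S_pW')+\epsilon^2V''(p).$$
Let $\{q_i\}$ be a maximal $\theta^{24}$-separated subset of $\mathscr P\cap\mathscr W$, and put
$$Y_i=\nu^{-1/2}\{M(q_i)-\epsilon^2V''(q_i)\}.$$
By Lemma 5.1(a),
$$\nu^{-1/2}M(p)-Y_i\prec\theta^8\qquad\text{whenever }|p-q_i|\le\theta^{24}.\tag{5.6}$$

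Given $W'$, the vector $(Y_i)$ is Gaussian with covariances $2\epsilon^2(1-\epsilon^2)\nu^{-1}\Gamma'(q_i,q_j)$. Since $\theta^{48}\ge\nu^{-4/25}$, it follows from (5.3) and (5.4) that, with probability tending to 1, the conditional moments satisfy
$$c_{ij}\equiv\frac{\operatorname{var}Y_i-\operatorname{cov}(Y_i,Y_j)}{(\operatorname{var}Y_i)^{1/2}}\ \ge\ c\,\epsilon\min\{1,(q_i-q_j)^2\}\qquad(i\ne j).$$
Fix such a $W'$. The remaining argument is the conditioning device that underlies Gaussian anti-concentration inequalities (Chernozhukov *et al.* 2015; Belloni *et al.* 2024).

Let $N_i$ be the standardized version of $-Y_i$. Then the variables $Y_j-Y_i-c_{ij}N_i$, $j\neq i$, are jointly independent of $N_i$. Since every $c_{ij}$ is positive, $i$ is the minimizing index exactly when $N_i\ge t_i$, for a variable $t_i$ that is independent of $N_i$. Ties have probability zero, so $\sum_iP(N_i\ge t_i)=1$.

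If $|q_j-q_i|\ge\theta$ then $c_{ij}\ge c\theta^6$. So for a suitable $C$, the inequality $N_i>t_i+C\theta$ implies $Y_j-Y_i>2\theta^7$ for all such $j$. The normal hazard rate at $x$ is at most $1+x_+$, and therefore
$$\sum_iP(t_i\le N_i\le t_i+C\theta)\le C\theta(1+\log n)\sum_iP(N_i\ge t_i)+\sum_iP(N_i>\log n)\to0 .$$
Thus, with probability tending to 1, every $q_j$ with $Y_j\le\min_iY_i+2\theta^7$ is within $\theta$ of the minimizing point. The lemma follows from (5.6). ∎

### 5.3. The bias

Let $v$ be bounded and supported in a fixed compact interval. Define $B_pv=(1-P_p)g$, where $g$ is any $r$-fold primitive of $v$.

Put $g_y(t)=(t-y)_+^{r-1}/(r-1)!$ and $T_y=(1-P_1)g_y$. By polynomial reproduction, $T_y(t)$ is bounded and vanishes for $|t-y|>C$. Rescaling gives
$$B_pv(t)=p^{-r}\int T_y(pt)\,v(y/p)\,dy,\qquad\|B_pv\|_\infty\le Cp^{-r}\|v\|_\infty .\tag{5.7}$$
Let $\zeta(t)=\int T_y(t)\,dy$. This function is bounded, has period 1 and is orthogonal to $\phi$. At distance more than $C/p$ from the break points,
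$$B_pu(t)=p^{-r}\{u(t)\zeta(pt)+O(p^{r-s})\}.\tag{5.8}$$
Hence $p^{2r}\|B_pu\|^2\to\int_0^1\zeta^2\int u^2$. For smooth $f$, Parseval's identity and Taylor expansion give $\|B_pu\|^2=\sum b_{ik}^2\sim\kappa^2\sum_ip_i^{-2r}\int u^2$. It follows that $\int_0^1\zeta^2=\kappa_1$, and that in general
$$\|B_pu\|^2=\{A_2+o(1)\}p^{-2r}.\tag{5.9}$$

We need more precision than this, and obtain it by separating a phase-averaged term from aliasing terms; compare Blu and Unser (1999). Put
$$\|v\|_*=\|v\|_\infty+\sup_{h\ne0}|h|^{-1/2}\|v(\cdot+h)-v\|,\qquad [\omega]^2=\sum_{j\in\mathbb Z}\ \sup_{p\in[j,j+1]\cap\mathscr J}|\omega(p)|^2 .$$
Then $\|vw\|_*\le\|v\|_*\|w\|_*$. Also $\|u\|_*\le C$ when $s\ge r+\frac12$, in spite of the jumps of $u$.

**Lemma 5.4.** *Let $v$ and $w$ be supported in a fixed compact interval, with $\|v\|_*,\|w\|_*\le1$. Then for $p\in\mathscr J$,*
$$n\langle B_pv,B_pw\rangle=\alpha\,np^{-2r}+\omega(p)+O(|p-\nu|^{1/2}),$$
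*where $\alpha=\kappa_1\int vw+O(\nu^{-1/2})$ does not depend on $p$, and $[\omega]\le C\nu^{1/2}$.*

*Proof.* Let $H(x,y)=\langle T_x,T_y\rangle=\int T_xg_y$. This kernel is symmetric, vanishes for $|x-y|>C$, and satisfies $H(x+1,y+1)=H(x,y)$. The second expression shows that it is Lipschitz in $y$, and by symmetry it is Lipschitz in $x$. Hence
$$H(x,x+z)=\sum_mH_m(z)e^{2\pi imx},$$
where $|H_m|\le C/|m|$ for $m\ne0$, and $\int H_0=\int_0^1\zeta^2=\kappa_1$. By (5.7),
$$p^{2r}\langle B_pv,B_pw\rangle=\iint H(px,px+z)\,v(x)\,w(x+z/p)\,dx\,dz .$$

Replacing $z/p$ by $z/\nu$ causes an error $O(\nu^{-1}|p-\nu|^{1/2})$. After that replacement the integral equals
$$\sum_m\int H_m(z)F_z(mp)\,dz,\qquad F_z(t)=\int v(x)w(x+z/\nu)e^{2\pi itx}dx .$$
The term $m=0$ is $\alpha$.

Both $F_z$ and $F_z'$ are Fourier transforms of functions with bounded $\|\cdot\|_*$ norm. Plancherel's theorem therefore gives $\int_{|t|>t_0}(|F_z|^2+|F_z'|^2)\le C/t_0$. On an interval of length at least 1, the supremum of $|F_z|^2$ is at most $C$ times the integral of $|F_z|^2+|F_z'|^2$. For fixed $m\ne0$, the intervals $m[j,j+1]$ do not overlap, and those that concern us lie in $\{|t|\ge c|m|\nu\}$. Consequently
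$$[F_z(m\,\cdot)]\le C(|m|\nu)^{-1/2}.$$
By Minkowski's inequality, the terms with $m\ne0$ have total $[\cdot]$ norm at most $C\nu^{-1/2}\sum_{m\neq0}|m|^{-3/2}$. Now multiply by $np^{-2r}\asymp\nu$. ∎

### 5.4. Expansions of the two criteria

**Lemma 5.5.** *For $p\in\mathscr J$,*
$$\hat f_p-f=P_p\xi-B_pu+\rho_p,\qquad \rho_p=\sum_{i\ge0}\sum_k\rho_{ik}\psi_{ik},\qquad\sum_{i,k}|\rho_{ik}|\prec n^{-1/2},\tag{5.10}$$
$$nI(p)=p+n\|B_pu\|^2+V(p)+O_\prec(1).\tag{5.11}$$
*With probability tending to 1, $nI(p)\ge3\nu$ for all $p\notin\mathscr J$.*

*Proof.* The identity in (5.10) holds with
$$\rho_{ik}=\eta(\hat b_{ik})\mathbf 1(p_i\le Q)-b_{ik}+\langle B_pu,\psi_{ik}\rangle .$$
The last term is $O(p_i^{-r-1/2})$. By (5.2), $\xi(\phi_k)\prec n^{-1/2}$, and $\hat b_{ik}-b_{ik}\prec n^{-1/2}$ for $p_i\le Q$.

Call a wavelet *singular* if its supporting interval contains a break point, and *regular* otherwise. Each level has $O(1)$ singular wavelets. For these, $\rho_{ik}\prec n^{-1/2}$ if $p_i\le Q$, and $\rho_{ik}=O(p_i^{-1/2})$ otherwise. Their total contribution to the sum in (5.10) is $O_\prec(n^{-1/2})$.

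For regular wavelets, $\langle B_pu,\psi_{ik}\rangle=b_{ik}=O(n^{-1/2})$. Thus $\rho_{ik}\prec n^{-1/2}$, and $\rho_{ik}=0$ unless $p_i\le Q$ and $|\hat b_{ik}|>\delta$. By (C$_1$), the error in (5.2) is $o(\delta)$ at these levels. So a non-zero $\rho_{ik}$ requires
$$|W_f(\psi_{ik})|\ge\{1-o(1)\}C_0(\log n)^{1/2},$$
both at $p$ and at the nearest point of a fine polynomial grid.

At a given grid point this event has probability at most $n^{-1+o(1)}$, because the variance is at most $C_0^2/2$. The $O(n)$ variables at one level fall into a bounded number of independent families. The binomial tail bound shows that more than $n^\varepsilon$ of the events occur with probability smaller than every power of $n$. Summing over grid points and levels proves (5.10).

Since $|\langle B_pu,\rho_p\rangle|\le Cn^{-1/2}\sum|\rho_{ik}|$, orthogonality gives
$$nI(p)=n\|P_p\xi\|^2+n\|B_pu\|^2+O_\prec(1).$$
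By (5.2),
$$n\|P_p\xi\|^2=\sum_kW_f(\phi_k)^2-2W_f(1)W_f(P_pf)+W_f(1)^2\|P_pf\|^2+O_\prec(\nu^{3/2}n^{-1/2}).$$
All terms after the first sum are $O_\prec(1)$. That sum has mean $p\int f(x)K(px,px)\,dx$, which is $p+O(1)$ because $K(x,x)$ is periodic with mean 1 and $f$ has bounded variation. This proves (5.11).

If $p>8\nu$, choose $p'=2^{-i}p\in(4\nu,8\nu]$. Then
$$nI(p)\ge n\|P_{p'}\xi\|^2\ge4\nu-O_\prec(\nu^{1/2}).$$
If $p<\nu/8$, choose $p'=2^ip\in[\nu/8,\nu/4)$. Then $(1-P_{p'})(\hat f_p-f)=\rho_{p'}-B_{p'}u$, and (5.9) gives $nI(p)\ge\{4^{2r}/(2r)-o_p(1)\}\nu$. Both bounds are uniform in $p$ and exceed $3\nu$. ∎

**Lemma 5.6.** *Assume* (C$_2$) *and $s\ge r+\frac12$, and put $e=\tilde f-f$. Then $n\|e\|^2=o_p(\nu)$. Moreover, for $p\in\mathscr J$,*
$$n\langle\hat f_p-f,e\rangle=\Xi+\omega_1(p)+O_\prec(\nu^{1/2-\gamma}+\nu^{-1/3}|p-\nu|),$$
*where $\Xi$ does not depend on $p$, and $\omega_1$ is non-random with $[\omega_1]\le C\nu^{1/2}$.*

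*Proof.* Define $\mu$ by $\mu^{-(r+1)}=\Delta\asymp n^{-1/2}\nu^\gamma$. Then $\mu=o(\nu)$. The bound on $\gamma$ implies that $\mu^{2r+1}\ge c\nu^{2r+c}$, and in particular that $\mu^{-1/2}=O(\nu^{-1/3})$.

By (5.2), $\hat a_\lambda-a_\lambda\prec n^{-1/2}$ for $2^j\le n$. We may ignore basis functions whose supports miss $[0,1]$, and we count the remaining scaling functions as singular. Regular coefficients satisfy $|a_\lambda|\le C2^{-j(r+1)}$. Write $e=e_1+e_2+e_3$, where
$$e_1=\sum_{\text{regular}}\{\operatorname{soft}(a_\lambda)-a_\lambda\}\Psi_\lambda,\qquad e_2=\sum_{\text{regular},\ 2^j\le n}\{\operatorname{soft}(\hat a_\lambda)-\operatorname{soft}(a_\lambda)\}\Psi_\lambda,$$
and $e_3$ collects the singular terms. The three parts have the following properties.

- The function $e_1$ is non-random, and its coefficients are at most $\min(\Delta,C2^{-j(r+1)})$ in absolute value.
- The coefficients of $e_2$ are $O_\prec(n^{-1/2})$. They vanish for $2^j>C\mu$, except with probability $O(n^{-D})$ for every $D$.
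- The absolute values of the coefficients of $e_3$ have sum $O_\prec(\Delta)$.

Thus $\|e\|^2\prec\mu\Delta^2=\mu^{-2r-1}$, which proves the first claim.

Put $v_1=e_1^{(r)}$ and $v_2=e_2^{(r)}$. Coefficients of size $2^{-j(r+1)}$ at level $j$ contribute to the $r$th derivative a function with supremum $O(2^{-j/2})$ and Lipschitz constant $O(2^{j/2})$. Summing over levels gives
$$\|v_1\|_*\le C,\qquad \|v_2\|_*\prec\nu^{-\gamma},\qquad \|v_1\|_\infty+\|v_2\|_\infty\prec\nu^{-1/3}.\tag{5.12}$$

We need one further bound. Let $v$ be non-random and supported in an interval of length $\ell$, where $c\nu^{-1}\le\ell\le C$. Then $\|B_pv\|\le C\nu^{-r}\ell^{1/2}\|v\|_\infty$. Subtracting a Taylor polynomial from the primitive on each cell of length $1/p$ shows that $\mathrm{TV}(B_pv)\le C\nu^{1-r}\ell\|v\|_\infty$. So (5.2) yields
$$\xi(B_pv)\prec n^{-1/2}\nu^{-r}\ell^{1/2}\|v\|_\infty .$$
In particular,
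$$\xi(B_pv_1)\prec n^{-1}\nu^{1/6},\qquad \xi\{(1-P_p)\Psi_\lambda\}\prec n^{-1/2}(2^j/\nu)^r\quad(2^j\le\nu).\tag{5.13}$$
We now use the decomposition (5.10).

*The singular part.* We claim that $\langle\hat f_p-f,\Psi_\lambda\rangle\prec n^{-1/2}$ for all $\lambda$. The contribution of $\rho_p$ satisfies this bound by (5.10). If $2^j>\nu$, use
$$\|P_p\xi-B_pu\|_\infty\prec(\nu/n)^{1/2},\qquad \int|\Psi_\lambda|\le C2^{-j/2}.$$
If $2^j\le\nu$, then $\xi(P_p\Psi_\lambda)\prec n^{-1/2}$ by (5.13), and by (5.7),
$$|\langle B_pu,\Psi_\lambda\rangle|=|\langle B_pu,B_p\Psi_\lambda^{(r)}\rangle|\le C\nu^{-2r}2^{j(r-1/2)}\le Cn^{-1/2}.$$
The claim follows, and it gives $n\langle\hat f_p-f,e_3\rangle\prec\nu^\gamma$.

*The term in $\rho_p$.* We have $|\langle\psi_{ik},e_1+e_2\rangle|\le Cp_i^{-r-1/2}\|v_1+v_2\|_\infty$. Hence $n\langle\rho_p,e_1+e_2\rangle\prec1$.

*The term in $P_p\xi$.* By (5.13),
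$$n\langle P_p\xi,e_1+e_2\rangle-n\xi(e_1+e_2)\prec\nu^{1/6}+\sum_{2^j\le C\mu}2^j(2^j/\nu)^r\le C\nu^{1/2-\gamma}.$$
The subtracted quantity does not depend on $p$.

*The term in $B_pu$.* This is $-n\langle B_pu,B_pv_1\rangle-n\langle B_pu,B_pv_2\rangle$. Apply Lemma 5.4 to each part, using bilinearity and (5.12). Both constants $\alpha$ are $O_\prec(\nu^{-1/3})$, and $np^{-2r}=n\nu^{-2r}+O(|p-\nu|)$. The function $\omega$ arising from $v_1$ is non-random and supplies $\omega_1$. That arising from $v_2$ is $O_\prec(\nu^{1/2-\gamma})$. Finally, $|p-\nu|^{1/2}\le\nu^{1/3}+\nu^{-1/3}|p-\nu|$.

Since $\gamma<\frac16$, all the errors are of the order stated. ∎

### 5.5. Proofs of Theorems 4.1 and 4.2

We have $J(p)=I(p)-2\langle\hat f_p-f,e\rangle+\|e\|^2$. By Lemmas 5.4–5.6, each of $nI(p)$ and $nJ(p)$ can be written on $\mathscr J$ as
$$\text{(a term free of }p)+M(p)+\omega(p)+O_\prec(\nu^{1/2-\gamma}+\nu^{-1/3}|p-\nu|).\tag{5.14}$$
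The function $\omega$ differs in the two cases. In both it is non-random, with $[\omega]\le C\nu^{1/2}$. All statements below hold with probability tending to 1.

First, $|J^{1/2}-I^{1/2}|\le\|e\|=o_p\{(\nu/n)^{1/2}\}$. Comparison with a point of $\mathscr P$ within distance 1 of $\nu$, using (5.1) and Lemma 5.5, shows that $p^*,\hat p\in\mathscr J$.

On $\mathscr J\setminus\mathscr W$,
$$R(p)-R(\nu)\ge c\nu^{-1/5}|p-\nu|\ge c\nu^{3/5}.$$
This dominates $V$, $\omega$ and the remainder in (5.14). Hence $p^*,\hat p\in\mathscr W$. On $\mathscr W$ the remainder is $O_\prec(\nu^{1/2-c_1})$, where $c_1=\min(\gamma,\frac1{30})$.

Let $\mathscr E$ be the set of $p\in\mathscr W$ at which either function $\omega$ exceeds $\nu^{1/2-c_1}$ in absolute value. This set is non-random. Since $[\omega]^2\le C\nu$, it is covered by $O(\nu^{1/15})$ unit intervals. Lemma 5.2 therefore gives
$$\inf_{\mathscr E}M-\inf_{\mathscr P\cap\mathscr W}M\ge c(\nu\log\nu)^{1/2}.$$
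As $\sup|\omega|\le C\nu^{1/2}$, neither $p^*$ nor $\hat p$ lies in $\mathscr E$.

Off $\mathscr E$, the functions $\omega$ can be absorbed into the remainder. It follows that
$$M(p^*)-\inf_{\mathscr P\cap\mathscr W}M,\qquad M(\hat p)-\inf_{\mathscr P\cap\mathscr W}M,\qquad n\{I(\hat p)-I(p^*)\}$$
are all at most $\nu^{1/2-c_1+\varepsilon}$, for any fixed $\varepsilon>0$. Lemma 5.3, with $c_2=\min(c_1/8,1/300)$, now gives $|\hat p-p^*|\le3\nu^{-c_2}$. This proves Theorem 4.1.

For Theorem 4.2, Lemmas 5.4 and 5.5 give $nI=M+O_p(\nu^{1/2})$ uniformly on $\mathscr J$. Since $V(\nu)=O_p(\nu^{1/2})$, part (i) follows from Lemma 5.2(b) and Theorem 4.1.

Part (ii) follows from Lemma 5.2(a) on $\mathscr A\cap\mathscr W$, and from the fact that $nI>R(\nu)$ outside $\mathscr W$.

The upper bound in (iii) follows from (5.1) and $V\prec\nu^{1/2}$. The lower bound follows from (ii) with $\mathscr A=[\nu-\nu^\beta,\nu+\nu^\beta]$. ∎

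### 5.6. Proof of Theorem 4.3

*Construction.* Fix an infinitely differentiable density $f_0$ on $\mathbb R$ that is positive exactly on $(0,1)$. Let $L$ and $C_0$ be so large that $f_0$ satisfies the inequalities defining $\mathscr F_{r+1}$ with room to spare. Write $u_0$, $A_{20}$ and $\nu_0$ for its values of $u$, $A_2$ and $\nu$. Choose a smooth function $\chi\ge0$, compactly supported in $(0,1)$, with $\chi u_0\not\equiv0$.

The function $\zeta$ is non-zero and orthogonal to $\phi$, so it is not constant. Its Fourier series therefore contains a term $-2\zeta_0\cos(2\pi m_0t+\vartheta)$ with $\zeta_0>0$ and $m_0\ge1$.

Fix an integer $N$ and a number $\beta'$ with $\max(\beta,0)<\beta'<\frac34$. For $1\le l\le N$, choose $q_l\in\mathscr P$ within distance 1 of $\nu_0+l\nu_0^{\beta'}$. Put
$$w_l(x)=\frac{d}{dx}\,\frac{\chi(x)u_0(x)\sin(2\pi m_0q_lx+\vartheta)}{2\pi m_0q_l}=\chi(x)u_0(x)\cos(2\pi m_0q_lx+\vartheta)+O(\nu_0^{-1}).$$
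For fixed $t\in\mathbb R^N$, define
$$f^t=f_0+g,\qquad g=n^{-1/2}\sum_{l=1}^N(\log n+t_l)\,w_l .$$
The function $g$ integrates to zero, is supported where $f_0$ is bounded below, and has $C^s$ norm $O(\nu_0^{s-r-1/2}\log n)\to0$. Hence $f^t\in\mathscr F_s$ for large $n$. Its value of $A_2$ is $A_{20}+O(\nu_0^{-1}\log^2n)$, and so $\nu=\nu_0+O(\log^2n)$.

*The wells.* Under $f^t$, (5.8) applied to $f_0$, together with (5.11), gives
$$nI(p)=M(p)+2n\langle B_pu_0,g\rangle+O_\prec(1)\qquad(p\in\mathscr J).$$
The middle term is $O(\nu^{1/2}\log n)$. Call $p$ *good* if $I(p)\le I(p^*)+An^{-1}\nu^{1/2}$. By (5.1) and Lemma 5.5, all good points lie in $\mathscr W$ with probability tending to 1.

For $p\in\mathscr W$, insert the Fourier series of $\zeta$ into (5.8). Only the harmonic $m_0$ resonates with $w_l$; all other frequencies that arise are of order at least $\nu$. Therefore
$$\langle B_pu_0,w_l\rangle=-p^{-r}\Big[\zeta_0\int\chi u_0^2\cos\{2\pi m_0(p-q_l)x\}\,dx+O(\nu^{-1})\Big].$$
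Put
$$\Theta(h)=2\zeta_0(2rA_{20})^{-1/2}\int\chi u_0^2\cos(2\pi m_0hx)\,dx,\qquad \Theta_0=\Theta(0).$$
The function $\Theta$ decreases faster than any power, and $\Theta_0-\Theta(h)\ge c\min(1,h^2)$. If $q_l$ is the point nearest to $p\in\mathscr W$, then uniformly in $p$,
$$\frac{nI(p)-R(\nu)}{\nu^{1/2}}+\Theta_0\log n=\frac{R(p)-R(\nu)+V(p)}{\nu^{1/2}}-\Theta_0t_l+(\log n+t_l)\{\Theta_0-\Theta(p-q_l)\}+o_p(1).\tag{5.15}$$

At $p=q_l$ the right-hand side is $U_l+o_p(1)$, where
$$U_l=\nu^{-1/2}V(q_l)-\Theta_0t_l=O_p(1).$$
By Lemma 5.2(a), $\inf_{\mathscr W}\nu^{-1/2}V\ge-O_p\{(\log n)^{1/2}\}$. So (5.15) forces every good point to be within $o_p(1)$ of some $q_l$. By Lemma 5.1(a), the right-hand side at such a point is at least $U_l-o_p(1)$.

Given a rule $\check p$, let $\check l$ index the $q_l$ nearest to it. On the event in the theorem, either $\check p$ is good, or it has the same nearest $q_l$ as the good point $p^*$. Apart from a set of vanishing probability, that event therefore implies
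$$U_{\check l}\le\min_lU_l+A+1.\tag{5.16}$$

*The limit experiment.* Write $f^*$ for $f^t$ at $t=0$. Let $\xi^*$ be $\xi$ centred at $f^*$, and define the statistics
$$Y_{nl}=n^{-1/2}\sum_j\frac{w_l(X_j)}{f^*(X_j)},\qquad Z_{nl}=\nu_0^{-1/2}\big(n\|P_{q_l}\xi^*\|^2-q_l\big).$$
The scores $w_l/f^*$ are bounded. Their covariance matrix under $f^*$ tends to $\iota$ times the identity, where $\iota=\frac12\int\chi^2u_0^2/f_0$. Thus $Y_n$ is asymptotically normal, and the log-likelihood ratio of $f^t$ to $f^*$ is
$$t\cdot Y_n-\tfrac12\iota|t|^2+o_p(1).$$

Under $f^t$ we have $\xi^*=\xi+n^{-1/2}\sum_lt_lw_l$, so that $n\|P_{q_l}\xi^*\|^2=n\|P_{q_l}\xi\|^2+O_p(1)$. Hence $Z_{nl}=\nu^{-1/2}V(q_l)+o_p(1)$. By Lemma 5.2(c), $Z_n$ has the same equicorrelated Gaussian limit law for every $t$.

Suppose the theorem is false. Then along a subsequence there are rules whose success probability is at least some $\varepsilon>0$ throughout $\mathscr F_s$. Pass to a further subsequence along which $(Y_n,Z_n,\check l)$ converges in law under $f^*$, to $(Y,Z,\check l_\infty)$ say.

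By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the limit under $f^t$ is this law tilted by $\exp(t\cdot Y-\frac12\iota|t|^2)$. No such tilt changes the law of $Z$. Uniqueness of Laplace transforms therefore shows that $Z$ and $Y$ are independent. The event (5.16) is closed, so it has probability at least $\varepsilon$ in the limit for every $t$, with $U=Z-\Theta_0t$.

Now give $t$ the standard normal distribution on $\mathbb R^N$. Conditionally on $(Y,Z,\check l_\infty)$, the $t_l$ are independent normal variables with means $Y_l/(1+\iota)$ and variance $1/(1+\iota)$. Write
$$U=U'+U'',\qquad U'=Z-\Theta_0Y/(1+\iota).$$
The components of $U'$ are a common normal variable plus independent normal variables, of variance $s_1^2$ say. The components of $U''$ are independent $N(0,s_2^2)$ variables with $s_2>0$, and are independent of $(U',\check l_\infty)$. None of these variances depends on $N$. As $N\to\infty$,
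$$U_{\check l_\infty}\ge\min_lU'_l+U''_{\check l_\infty}=-\{s_1+o_p(1)\}(2\log N)^{1/2},$$
whereas
$$\min_lU_l=-\{(s_1^2+s_2^2)^{1/2}+o_p(1)\}(2\log N)^{1/2}.$$
So (5.16) has probability less than $\varepsilon$ if $N$ is chosen large enough, uniformly over rules. This is a contradiction. ∎

### 5.7. Proof of Corollary 4.4

The difference between $f$ and a primitive of $u$ is a step function with jumps only at 0 and 1. For integer $p$ the Haar projection reproduces that function. Hence (5.10) holds for the histogram, with $\rho_p=0$, and so does (5.11).

In the last part of Lemma 5.5, the case $p>8\nu$ uses only $P_{p'}\xi$, and the case $p<\nu/8$ uses only the integer $2^ip$. The proofs of Theorems 4.1 and 4.3 require the expansions of $I$ and $J$ only at points of $\mathscr P$. Finally, the densities $f^t$ have no interior breaks. Both proofs therefore apply as they stand. ∎

## References

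Aya-Moreno, C., Geenens, G. and Penev, S. (2022) Hellinger–Bhattacharyya cross-validation for shape-preserving multivariate wavelet thresholding. arXiv:2204.13854.

Belloni, A., Fang, E.X. and Shen, S. (2024) Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Bickel, P.J. and Rosenblatt, M. (1973) On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1**, 1071–1095.

Blu, T. and Unser, M. (1999) Quantitative Fourier analysis of approximation techniques: Part I. *IEEE Trans. Signal Process.*, **47**, 2783–2795.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, **162**, 47–70.

Daubechies, I. (1992) *Ten Lectures on Wavelets.* Philadelphia: SIAM.

Devroye, L. (1989) The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.*, **25**, 533–580.

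Hall, P. and Johnstone, I. (1992) Empirical functionals and efficient smoothing parameter selection (with discussion). *J. Roy. Statist. Soc. Ser. B*, **54**, 475–530.

Hall, P. and Marron, J.S. (1987) On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.*, **15**, 163–181.

Hall, P. and Marron, J.S. (1991) Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields*, **90**, 149–173.

Hall, P. and Nason, G.P. (1997) On choosing a non-integer resolution level when using wavelet methods. *Statist. Probab. Lett.*, **34**, 5–11.

Hall, P. and Patil, P. (1995) Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.*, **23**, 905–928.

Hall, P. and Penev, S. (2001) Cross-validation for choosing resolution level for nonlinear wavelet curve estimators. *Bernoulli*, **7**, 317–341.

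Janson, S. (1997) *Gaussian Hilbert Spaces.* Cambridge: Cambridge University Press.

Jones, M.C. (1991) The roles of ISE and MISE in density estimation. *Statist. Probab. Lett.*, **12**, 51–56.

Jones, M.C. (1998) On some kernel density estimation bandwidth selectors related to the double kernel method. *Sankhyā Ser. A*, **60**, 249–264.

Koike, Y. (2019) Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.*, **47**, 1663–1687.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **32**, 111–131.

Maillard, G. (2021) Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Nourdin, I., Peccati, G. and Viens, F.G. (2014) Comparison inequalities on Wiener space. *Stochastic Process. Appl.*, **124**, 1566–1581.

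Stone, C.J. (1984) An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

Tribouley, K. (1995) Practical estimation of multivariate densities using wavelet methods. *Statist. Neerlandica*, **49**, 41–62.

van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge: Cambridge University Press.

Wand, M.P. (1997) Data-based choice of histogram bin width. *Amer. Statist.*, **51**, 59–64.
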